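# Maximum error-free memory capacity of Hebbian networks with neuron-specific depression and facilitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory predicts that short-term depression and facilitation can at best restore the static capacity $\alpha_c\simeq0.138$ of a Hebbian network of binary neurons. In that theory all active neurons transmit with the same efficacy. We keep the weights and thresholds, and let each presynaptic neuron take its own, pattern-dependent efficacy in a bounded range. For unbiased random patterns we prove an exact variational formula for the largest load at which a given pattern can be made an error-free fixed point with a positive margin. For sufficiently wide ranges this capacity lies between $0.70$ and $0.87$ with depression alone, between $0.78$ and $0.99$ with facilitation alone, and between $1.80$ and $2.13$ with both. The upper bounds hold for any kinetics of the efficacies. Efficacies that stabilize the pattern are found, under repeated presentation of it, by a local rule that reads the presynaptic neuron's own input. The results concern fixed points, and not recall from corrupted cues.

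## 1 Introduction and model

A network of $N$ binary neurons with Hebbian weights retains up to about $0.138N$ random patterns if a small fraction of errors is tolerated (Amit et al., 1985). If no error is tolerated, it retains about $N/(2\ln N)$ (McEliece et al., 1987). Real synapses also change their efficacy over short times (Tsodyks et al., 1998). Depression was found to lower the capacity (Bibitchkov et al., 2002; Torres et al., 2002; Matsumoto et al., 2007). Mejias and Torres (2009) showed that facilitation can undo this loss. At a fixed point of their model every active neuron has the same efficacy $c$, and their mean-field equation gives

$$\alpha_c\simeq0.138\,\mathrm{SNR}(c),\qquad \mathrm{SNR}(c)=\frac{c^2}{c^2+(1-c)^2}\le1 .$$

Larger capacities are known for other models. Analog neurons with a non-monotonic response reach about $0.4$, by cancelling the interference between patterns (Yoshizawa et al., 1993; Shiino and Fukai, 1993). Pseudo-inverse weights reach $1$ (Kanter and Sompolinsky, 1987), and optimal static weights reach $2$ (Cover, 1965; Gardner, 1988). Recent dynamical mean-field studies obtain gains from fast *associative* plasticity, which involves both sides of a synapse and can imprint the cue itself (Del Gaudio et al., 2025; Hara and Kabashima, 2026). Neuron-specific gains on fixed weights have been used to shape motor outputs (Stroud et al., 2018). We know of no determination of the memory capacity that purely presynaptic efficacies allow.

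We determine it here for error-free storage in the network of Mejias and Torres. Theorem 1 gives an exact criterion. Theorem 2 shows that each mechanism alone stays below one pattern per neuron, whereas the two together can reach at least thirteen times the static value $0.138$. Theorem 3 recovers the factor $\mathrm{SNR}(c)$ for narrow ranges of efficacy. Proposition 4 shows that unlearned patterns cannot be held in this way, and Theorem 5 gives a local rule that finds the efficacies.

The neurons $s_i\in\{0,1\}$ are updated in parallel at zero temperature, so that neuron $i$ fires when $h_i>\theta_i$. Here

$$h_i(s)=\sum_{j\ne i}\omega_{ij}\,g_js_j,\qquad \omega_{ij}=\frac1N\sum_{\mu=1}^M\epsilon_i^\mu\epsilon_j^\mu,\qquad \theta_i=\frac12\sum_{j\neq i}\omega_{ij}. \tag{1}$$

The patterns $\xi^\mu_i$ are independent fair bits, $\epsilon_i^\mu=2\xi_i^\mu-1$, and $M/N\to\alpha\in(0,\infty)$. The efficacy $g_j$ stands for the product $x_jF_j$ of the depression and facilitation variables. We assume only that $g_j\in[a,b]$, with fixed $0\le a<b<\infty$. Depression alone corresponds to $b\le1$, and facilitation alone to $a\ge1$.

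Write $\xi=\xi^1$ and $\epsilon=\epsilon^1$. We say that $\xi$ is *held with margin $\kappa$* if some $g\in[a,b]^N$ gives $2\epsilon_i[h_i(\xi)-\theta_i]\ge\kappa$ for every $i$. The load $\alpha$ is *storable* if this happens with probability tending to one (w.h.p.) for some $\kappa>0$ independent of $N$. By symmetry, all but $o(M)$ patterns are then held, each with its own efficacies. The capacity $\alpha^*(a,b)$ is the supremum of the storable loads.

Put $y_j=\epsilon_j(2g_js_j-1)$. Then

$$2\epsilon_i[h_i(s)-\theta_i]=(Jy)_i,\qquad J=\frac1N\mathbf 1\mathbf 1^{\top}+XX^{\top}-\frac MN I, \tag{2}$$

where the entries $X_{i\mu}=\epsilon_i\epsilon_i^\mu/\sqrt N$, $\mu\ge2$, are i.i.d. and independent of $\xi$. For $s=\xi$, the vector $y$ ranges over the box $B$ defined by

$$y_j=1\ \text{ if }\xi_j=0,\qquad 2a-1\le y_j\le2b-1\ \text{ if }\xi_j=1. \tag{3}$$

Inner products and norms of vectors are normalized: $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=N^{-1}\sum_i|x_i|$. We set $C=3+2\sqrt\alpha+\alpha$, so that $\|J\|\le C$ w.h.p. (Yin et al., 1988).

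## 2 Mean-field analysis

We must decide whether $Jy\ge\kappa$ has a solution in $B$. The same neurons carry both the unknowns and the constraints. The rows of $J$ are therefore dependent, and the usual comparison inequality (Gordon, 1988) does not apply directly. Instead we replace $J$ by an operator on random variables, and use convexity to show that nothing is lost.

Several ingredients have precedents. Studying a convex problem through an algorithm follows Bayati and Montanari (2012) and Han (2024). The reduction of such algorithms to approximate message passing is due to Celentano et al. (2020). A Hilbert-space treatment of state evolution appears in Celentano et al. (2025). Our operator has the Fock-space form of a free Poisson variable (Nica and Speicher, 2006).

A *Gaussian model* is a probability space with separable $L^2$ that carries:

- a fair bit $\xi$;
- a closed subspace $\mathcal G\subset L^2$ of centred, jointly Gaussian variables, independent of $\xi$;
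- an isometry $G$ of $L^2$ onto $\mathcal G$.

Thus $G^*G=I$, and $GG^*$ is the projection onto $\mathcal G$. Define the self-adjoint operator

$$\mathcal JY=\mathbb E[Y]+\sqrt\alpha\,(G+G^*)Y+GG^*Y, \tag{4}$$

whose norm is at most $C$. A random variable $Y$ is *admissible* if $(\xi,Y)$ satisfies (3).

We use the following special case of Wang et al. (2024, Theorem 2.21), rescaled to our normalization. Given Lipschitz functions $\phi_t$, acting coordinatewise, consider

$$\tilde y^t=\phi_t(\xi,n^1,\dots,n^{t-1}),\qquad v^t=X^\top\tilde y^t-\sum_{l<t}q_{tl}v^l,\qquad n^t=Xv^t-\alpha\tilde y^t. \tag{5}$$

Define centred Gaussians $Z^t$, independent of $\xi$, recursively by $Y^t=\phi_t(\xi,Z^1,\dots,Z^{t-1})$ and $\mathbb E[Z^lZ^t]=\alpha\mathbb E[Y^lY^t]$. Take $q_{tl}=\mathbb E[\partial Y^t/\partial Z^l]$. If these covariance matrices are nonsingular, then for fixed $k$ the empirical law of $(\xi_i,n^1_i,\dots,n^k_i)$ converges almost surely to the law of $(\xi,Z^1,\dots,Z^k)$ in the Wasserstein distance $W_2$.

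**Lemma 1.** *Let $y^t=f_t(\xi,Jy^1,\dots,Jy^{t-1})$ for $t\le k$, with Lipschitz $f_t$ acting coordinatewise. Let $Y^t$ follow the same recursion with $\mathcal J$ in any Gaussian model. Then the empirical law of $(\xi,Jy^1,\dots,Jy^k)$ converges in $W_2$, in probability, to the law of $(\xi,\mathcal JY^1,\dots,\mathcal JY^k)$.*

*Proof.* Suppose some $Y^t$ is a linear combination of earlier iterates. By induction on $k$, the same relation holds for $y^t$, and hence for $Jy^t$, up to an error $o(1)$ in norm. That step can then be deleted. So we may assume the $Y^t$ linearly independent.

Put $Z^t=\sqrt\alpha\,GY^t$. Suppose that $Y^t=\phi_t(\xi,Z^1,\dots,Z^{t-1})$ with $\phi_t$ Lipschitz, as holds for $t=1$. Gaussian integration by parts gives $GG^*Y^t=\sum_{l<t}q_{tl}Z^l$, and so $G^*Y^t=\sqrt\alpha\sum_{l<t}q_{tl}Y^l$. Therefore

$$\mathcal JY^t=\mathbb E[Y^t]+Z^t+\sum_{l<t}q_{tl}(Z^l+\alpha Y^l).$$

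It follows that $Y^{t+1}$ has the same form, which defines $\phi_{t+1}$.

Now run (5) with these functions. Substituting (5) into (2) gives

$$J\tilde y^t=\mathbb E[Y^t]+n^t+\sum_{l<t}q_{tl}(n^l+\alpha\tilde y^l)+o(1).$$

Thus $\tilde y^t$ obeys the recursion for $y^t$ up to $o(1)$, and $\|\tilde y^t-y^t\|\to0$ by induction. The quoted theorem finishes the proof. ∎

For $\kappa\ge0$ define

$$L(y)=\tfrac12\|(\kappa-Jy)_+\|^2,\qquad \ell(\kappa)=\min_{Y\text{ admissible}}\tfrac12\|(\kappa-\mathcal JY)_+\|^2 .$$

The minimum is attained, because the functional is convex and continuous and the admissible set is weakly compact.

**Lemma 2.** *In probability, $\min_BL\to\ell(\kappa)$. In particular, $\ell(\kappa)$ is the same in all Gaussian models.*

*If $\ell(0)>0$, there is $\delta>0$ such that the following holds w.h.p. For every $g\in[a,b]^N$ and every state $s$ with at most $\delta N$ errors, the next state has more than $\delta N$ errors.*

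*Proof.* Start at the centre $y^1$ of $B$ and iterate

$$y^{t+1}=\Pi\big(y^t+C^{-2}J(\kappa-Jy^t)_+\big),$$

where $\Pi$ is the projection onto $B$. This is projected gradient descent for a convex function with $C^2$-Lipschitz gradient. In any Hilbert space it satisfies

$$L(y^{t+1})-L(y)\le\tfrac12C^2\big(\|y^t-y\|^2-\|y^{t+1}-y\|^2\big)\qquad(y\in B).$$

Taking $y=y^t$ shows that $L(y^t)$ decreases. Summing then gives $L(y^t)-\min_B L=O(1/t)$, uniformly in $N$, and likewise in the model. Since $\Pi$ acts coordinatewise, Lemma 1 applies at each fixed $t$. This proves the first claim.

Now let $\kappa=0$ and $\lambda=(-Jy^t)_+$, so that $\nabla L(y^t)=-J\lambda$. For $y\in B$ and $0<r\le1$,

$$\min_BL\le L(y^t)-r\langle J\lambda,y-y^t\rangle+\tfrac12r^2C^2\|y-y^t\|^2 .$$

Take $r=t^{-1/2}$ and use $\langle\lambda,Jy^t\rangle=-2L(y^t)$. For a large fixed $t$, w.h.p. we get $\langle\lambda,Jy\rangle\le-\ell(0)$ on all of $B$.

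A state with at most $\delta N$ errors gives a vector $y$ within $2b\sqrt\delta$ of $B$. For small $\delta$, therefore, $\langle\lambda,Jy\rangle\le-\ell(0)/2$. On the other hand, with $E=\{i:(Jy)_i<0\}$,

$$\langle\lambda,Jy\rangle\ge-C(2b+1)\,\|\lambda\mathbf 1_E\| .$$

By Lemma 1 the $\lambda_i^2$ are uniformly integrable. Hence $|E|>\delta N$ if $\delta$ is small enough. Every neuron in $E$ is wrong at the next step. ∎

The next lemma removes the last $o(N)$ errors. Its proof treats nearly sparse vectors separately, as in Rudelson and Vershynin (2008).

**Lemma 3.** *If $\ell(\kappa)=0$ with $\kappa>0$, there is $a'\in(a,b)$ such that w.h.p. $\xi$ is held with margin $\kappa/2$ by efficacies in $[a',b]$.*

*Proof.* We first show that, for some $c_1,\varepsilon_0>0$ and w.h.p.,

$$\|\xi\,J\lambda\|_1\ge c_1\quad\text{whenever }\|\lambda\|=1\text{ and }\|\lambda\|_1\le\varepsilon_0. \tag{6}$$

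Here $\xi\,J\lambda$ is the coordinatewise product. Condition on $\xi$ having at least $2N/5$ active neurons.

Fix a unit vector $\lambda$ supported on a set $I$ with $|I|\le N/10$. The entries of $v=X^\top\lambda$ are independent, with variance $1$ and fourth moment at most $3$. So $\sum_\mu v_\mu^2\ge\alpha N/2$, except with exponentially small probability.

Given the rows of $X$ in $I$, the variables $(J\lambda)_i=\langle\mathbf 1,\lambda\rangle+(Xv)_i$, $i\notin I$, are independent. By symmetry and the Paley–Zygmund inequality, each has modulus at least $\sqrt\alpha/2$ with probability at least $1/24$. Hence $\|\xi J\lambda\|_1\ge4c_1$ except with probability $e^{-c_2N}$, where $c_1,c_2>0$ depend only on $\alpha$.

For small $r$, the unit vectors with at most $rN$ nonzero entries have a $(c_1/C)$-net of size at most

$$\binom N{\lfloor rN\rfloor}(1+2C/c_1)^{rN}\le e^{c_2N/2}.$$

So w.h.p. all of them satisfy $\|\xi J\lambda\|_1\ge3c_1$. A general $\lambda$ differs from its $\lfloor rN\rfloor$ largest entries by a vector of norm at most $\|\lambda\|_1/\sqrt r$. This proves (6).

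Let $B'$ be the box for the range $[a',b]$, where $a'\le a+(b-a)/4$ will be chosen below. By the minimax theorem, it suffices to find for every unit vector $\lambda\ge0$ some $y\in B'$ with

$$\langle\lambda,Jy\rangle\ge\tfrac\kappa2\|\lambda\|_1. \tag{7}$$

If $\|\lambda\|_1\le\varepsilon$, take $y=y^1+\frac12(b-a)\,\xi\,\mathrm{sign}(J\lambda)$, where $y^1$ is the centre of $B$. By Lemma 1 the squared entries of $Jy^1$ are uniformly integrable. So $\langle\lambda,Jy^1\rangle$ is uniformly small when $\varepsilon$ is small. Then (6) gives (7) for a small fixed $\varepsilon\le\varepsilon_0$.

If $\|\lambda\|_1>\varepsilon$, take a minimizer of $L$ on $B$ and raise to $a'$ all efficacies that are below $a'$. The resulting $y$ satisfies

$$\|(\kappa-Jy)_+\|\le o(1)+2C(a'-a)\le\kappa\varepsilon/2,$$

provided $a'$ is close to $a$. Thus $\langle\lambda,Jy\rangle\ge\kappa\|\lambda\|_1-\kappa\varepsilon/2$, which gives (7). ∎

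It remains to eliminate $G$. Let $\xi$ be a fair bit and $z,z'$ standard Gaussians, all independent. Let $Y,H$ be square-integrable variables on the same space, possibly using further randomness, and let $\sigma\ge0$. Put

$$m=\mathbb EY,\quad Q=\mathbb EY^2,\quad u=\mathbb E[Yz],\quad u'=\mathbb E[Yz'],\quad\rho^2=u^2+u'^2,\quad R=H-m-\sigma z .$$

The field $H$ is thus the sum of a signal $m$, a Gaussian interference $\sigma z$ and a reaction $R$. We call $(Y,H,\sigma)$ a *solution at load $\alpha$* if

$$\boxed{\ \alpha Q=\sigma^2-2\sigma u+\rho^2,\qquad \mathbb E[RY]=\sigma u-\rho^2,\qquad \mathbb ER^2\le\alpha\rho^2.\ } \tag{8}$$

**Lemma 4.** *(i) In a Gaussian model, every $Y\in L^2$ gives a solution with $H=\mathcal JY$, for suitable $z,z'$ and $\sigma$.*

*(ii) Given a solution and $\varepsilon>0$, there is a Gaussian model carrying it in which $\mathcal JY=H+\chi$, with $\mathbb E\chi=0$ and $\chi\ge-\varepsilon$.*

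*Proof.* (i) Choose orthonormal $z,z'\in\mathcal G$ whose span contains $GY$ and $GG^*Y$, and such that $\sqrt\alpha\,GY+GG^*Y=\sigma z$. Then

$$GG^*Y=uz+u'z',\qquad\sqrt\alpha\,GY=(\sigma-u)z-u'z',\qquad R=\sqrt\alpha\,G^*Y .$$

Since $G$ is an isometry, (8) follows, with equality in the last relation.

(ii) Take the probability space generated by $(\xi,z,z',Y,H)$ and adjoin independent standard Gaussians $z_3,z_4,\dots$. Let $\mathcal G$ be the closed span of $z,z',z_3,\dots$. Choose a centred function $\chi\ge-\varepsilon$ of $z_3$ with variance $\alpha\rho^2-\mathbb ER^2$; a function with at most two values will do. Put $e=(R+\chi)/\sqrt\alpha$.

By (8), the pairs

$$(Y,\ e)\qquad\text{and}\qquad\big([(\sigma-u)z-u'z']/\sqrt\alpha,\ \ uz+u'z'\big)$$

have the same Gram matrix. So some isometry $G$ of $L^2$ onto $\mathcal G$ maps the first pair to the second. The projection of $Y$ onto $\mathcal G$ is $uz+u'z'$, whence $G^*Y=e$. Substitution in (4) gives $\mathcal JY=m+\sigma z+R+\chi$. ∎

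**Theorem 1.** *A load $\alpha$ is storable if and only if (8) has a solution with $Y$ admissible and $\operatorname{ess\,inf}H>0$. If there is none, then for every $\kappa>0$ the probability that $\xi$ is held with margin $\kappa$ tends to zero. Consequently*

$$\alpha^*(a,b)=\sup\frac{\sigma^2-2\sigma u+\rho^2}{Q},$$

*where the supremum is over all such solutions.*

*Proof.* Suppose a solution has $Y$ admissible and $H\ge\kappa>0$. Lemma 4(ii) gives $\ell(\kappa/2)=0$, and Lemma 3 shows that $\alpha$ is storable.

Conversely, suppose that $\xi$ is held with margin $\kappa$ with probability not tending to zero. Then $\ell(\kappa)=0$ by Lemma 2. Lemma 4(i), applied to a minimizer, gives the required solution. ∎

When all active neurons share the efficacy $c$, we have $\rho=0$ and hence $R=0$. The field is then Gaussian, with $m^2/\sigma^2=\mathrm{SNR}(c)/\alpha$, and errors are unavoidable. Neuron-specific efficacies provide a reaction, of mean square up to $\alpha\rho^2$, that can remove the negative tail of the field.

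## 3 Results

**Theorem 2.** *The capacity satisfies the following bounds.*

| Mechanism | Range | Lower bound | Upper bound |
|---|---|---|---|
| Depression alone | $[0,1]$ | $0.70$ | $0.87$ |
| Facilitation alone | $[1,b]$ | $0.78$ if $b\ge8$ | $0.99$ for every $b$ |
| Both | $[0,b]$ | $1.80$ if $b\ge4.4$ | $2.13$ for every $b$ |

*In the range $[0,2]$, every load $\alpha\le1.5$ is storable.*

*At every load greater than or equal to the upper bound, there is $\delta>0$ such that w.h.p. the network cannot be within $\delta N$ errors of $\xi$ at two consecutive times, however the efficacies evolve within their range.*

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and write

$$\psi(x)=\mathbb E(z+x)_+=\varphi(x)+x\Phi(x),\qquad\psi_2(x)=\mathbb E(z+x)_+^2=\Phi(x)+x\psi(x).$$

The variable $\min\{(z+t)_+,w\}$ has mean $\psi(t)-\psi(t-w)$ and second moment $\psi_2(t)-\psi_2(t-w)-2w\psi(t-w)$. All numbers below follow from these formulas. We write $\operatorname{clip}(x,a,b)$ for the point of $[a,b]$ nearest to $x$.

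In both constructions we rotate $(z,z')$ into independent standard Gaussians $(\zeta,\zeta')$ such that

$$\sigma z=d\zeta+p\zeta',\qquad\sigma^2=d^2+p^2 .$$

The variable $Y$ will depend only on $\xi$ and $\zeta$. Then $\rho=\mathbb E[Y\zeta]$, and the two equations in (8) become

$$\alpha Q=p^2+(d-\rho)^2,\qquad\mathbb E[HY]=m^2+2d\rho-\rho^2. \tag{9}$$

*Proof of the lower bounds.* Let $g$ be an affine function of $\zeta$ clipped to $[a,b]$, and put $Y=2g-1$ when $\xi=1$. Then $m=\mathbb Eg$, $Q=1-2m+2\mathbb Eg^2$ and $\rho=\mathbb E[g\zeta]$. Take

$$H=\kappa+\sigma(z+x)_+\ \text{ if }\xi=0,\qquad H=\kappa+p(\zeta'+x)_+\ \text{ if }\xi=1.$$

Given $\xi$, the variables $H$ and $Y$ are independent. The first equation in (9) defines $\alpha$, and the second defines $\kappa$ by

$$\kappa m=m^2+2d\rho-\rho^2-\tfrac12\psi(x)\,[\sigma+(2m-1)p].$$

Moreover,

$$2\mathbb ER^2=d^2+(\sigma^2+p^2)\big[\psi_2(-x)-\psi(-x)^2\big]+[\kappa+\sigma\psi(x)-m]^2+[\kappa+p\psi(x)-m]^2 .$$

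In the following table the parameters $d,p,x$ are exact and the later columns are rounded.

| Range | $g$ before clipping | $d$ | $p$ | $x$ | $m$ | $Q$ | $\rho$ | $\alpha$ | $\kappa$ | $\mathbb ER^2$ | $\alpha\rho^2$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $[0,1]$ | $0.8+2\zeta/3$ | 0.144 | 0.74 | 0.7 | 0.65956 | 0.82746 | 0.33523 | 0.7060 | 0.0030 | 0.0789 | 0.0793 |
| $[1,8]$ | $1.6+2\zeta$ | 0.545 | 2.65 | 0.6 | 2.13315 | 9.55869 | 1.23445 | 0.7844 | 0.0026 | 1.1911 | 1.1953 |
| $[0,2]$ | $0.8+\zeta$ | 0.453 | 1.62 | 0.4 | 0.86410 | 1.77610 | 0.67307 | 1.5049 | 0.0016 | 0.6783 | 0.6818 |
| $[0,4.4]$ | $0.88+1.1\zeta$ | 0.574 | 2.17 | 0.3 | 1.01202 | 2.66097 | 0.86620 | 1.8017 | 0.0024 | 1.3488 | 1.3518 |

Every row has $\kappa>0$ and $\mathbb ER^2<\alpha\rho^2$, so Theorem 1 applies. In the third row $3\rho^2<1.36$ and $mQ>1.53$. The claim about $[0,2]$ therefore follows from the next lemma. ∎

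**Lemma 5.** *Suppose a solution at load $\alpha$ has $Y$ admissible, $H\ge0$ and $\rho^2\operatorname{ess\,sup}Y<mQ$. Then every smaller positive load is storable.*

*Proof.* Given the two equations in (8), its inequality says that the part of $R$ orthogonal to $Y$ has norm at most $\sigma|u'|/\sqrt Q$. For $0\le r<1$, keep $Y$ and replace $\sigma$ and $R$ by

$$r\sigma\qquad\text{and}\qquad rR-(1-r)\rho^2Y/Q .$$

The second equation and the inequality are preserved, and the first equation defines the new load. The new field is $rH+(1-r)(m-\rho^2Y/Q)$, which is bounded below by a positive constant. As $r$ decreases to $0$, the load moves continuously from $\alpha$ to $\rho^2/Q$.

Now keep $\sigma=0$. With probability $1-r$, replace $Y$ by a copy that is independent of everything else given $\xi$. This multiplies $\rho$ by $r$ and preserves $m$, $Q$ and $\operatorname{ess\,sup}Y$. Taking $R=-r^2\rho^2Y/Q$ gives a solution at load $r^2\rho^2/Q$, again with $\operatorname{ess\,inf}H>0$. Theorem 1 applies along the whole path. ∎

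*Proof of the upper bounds.* We construct a solution $(\Lambda,K,\sigma)$ of (8), in place of $(Y,H,\sigma)$, with $\Lambda\ge0$ and

$$2\sup_{Y\text{ admissible}}\mathbb E[KY]=\mathbb E[K\mid\xi=0]+\mathbb E[(2b-1)K_+-(2a-1)K_-\mid\xi=1]<0. \tag{10}$$

In the model of Lemma 4(ii) we then have $\mathbb E|\chi|\le2\varepsilon$, and so

$$\langle\Lambda,\mathcal JY\rangle=\mathbb E[(K+\chi)Y]\le\mathbb E[KY]+2\varepsilon(2b+1).$$

For small $\varepsilon$ this is negative for every admissible $Y$. Hence $\ell(0)>0$, and Lemma 2 gives the assertion.

Take $\Lambda=(\zeta-\tau)_+/\sqrt{\psi_2(-\tau)}$. Then

$$Q=1,\qquad m=\frac{\psi(-\tau)}{\sqrt{\psi_2(-\tau)}},\qquad\rho=\frac{\Phi(-\tau)}{\sqrt{\psi_2(-\tau)}},\qquad\alpha=p^2+(d-\rho)^2 .$$

With $\bar\zeta=\operatorname{clip}(\zeta',-t_1,t_2)$, put

$$K=p(\zeta'-\bar\zeta)\ \text{ if }\xi=1,\qquad K=\sigma z+k_0-\nu(\Lambda-m)\ \text{ if }\xi=0 .$$

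The mean of $K$ given $\xi=1$ is $k_1=p[\psi(-t_2)-\psi(-t_1)]$. The choice

$$k_0=p\,[(2a-1)\psi(-t_1)-(2b-1)\psi(-t_2)]$$

makes the expression in (10) equal to zero. The second equation in (9) determines $\nu$, and gives

$$\begin{aligned}\mathbb ER^2={}&\tfrac12\big[d^2+p^2\operatorname{Var}\bar\zeta+(k_0-m)^2+(k_1-m)^2\big]\\&+\frac{2}{1-m^2}\Big[\rho^2-m^2+\tfrac m2(k_0+k_1)-\tfrac32d\rho\Big]^2 .\end{aligned}$$

Thus $\alpha\rho^2-\mathbb ER^2$ is a quadratic in $p$. Its coefficients are rounded downwards in the table.

| Range | $\tau$ | $d$ | $t_1$ | $t_2$ | $m$ | $\rho$ | $\alpha\rho^2-\mathbb ER^2\ \ge$ | $\alpha$ | $p$ |
|---|---|---|---|---|---|---|---|---|---|
| $[0,1]$ | 0.6 | 0.17 | 1.2 | 0.3 | 0.40547 | 0.65927 | $0.2035p^2-0.0344p-0.0998$ | 0.87 | 0.7941 |
| $[1,b]$ | 0.5 | 0.16 | 0.3 | $\infty$ | 0.43200 | 0.67386 | $0.1495p^2-0.1071$ | 0.99 | 0.8520 |
| $[0,b]$ | 0.3 | 0.05 | 0.7 | $\infty$ | 0.48537 | 0.69521 | $0.1315p^2-0.0678p-0.1358$ | 2.13 | 1.3091 |

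Each quadratic is positive at the listed $p$ and at all larger $p$, that is, at all larger loads. Since the inequality is strict, we may lower $k_0$ slightly and readjust $\nu$. This gives (10). ∎

Even a narrow range of efficacies gives error-free storage at a positive load. In that limit the signal-to-noise factor of Mejias and Torres reappears exactly.

**Theorem 3.** *For fixed $c>0$ and $\Delta\to0$,*

$$\alpha^*(c-\Delta,c+\Delta)=(1+o(1))\,\frac{\mathrm{SNR}(c)}{4\ln(1/\Delta)} .$$

*Proof.* Every admissible $Y$ has $m=c+O(\Delta)$ and $Q=c^2+(1-c)^2+O(\Delta)$, with $Q\ge\frac12$ and $\rho\le\Delta$. Hence $\alpha Q\le(\sigma+\Delta)^2$. If $H\ge0$, then $R\ge-m-\sigma z$, and so

$$\sigma^2\psi_2(-m/\sigma)\le\alpha\rho^2\le2(\sigma+\Delta)^2\Delta^2 .$$

Either $\sigma\le\Delta$, or $\psi_2(-m/\sigma)\le8\Delta^2$. Since $\ln\psi_2(-x)\sim-x^2/2$, the upper bound follows in both cases.

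For the lower bound, fix small $\kappa,\varepsilon>0$ and take

$$\sigma^2=\frac{(c-\kappa)^2}{(4+\varepsilon)\ln(1/\Delta)},\qquad g=c+\Delta\,\mathrm{sign}\big(rz+\sqrt{1-r^2}\,z'\big),\qquad H=\max(c+\sigma z,\kappa).$$

Then $m=c$, $\rho=\Delta\sqrt{2/\pi}=o(\sigma)$, $u=r\rho$ and $\|R\|=o(\sigma\rho)$. The continuous function $\sigma r\rho-\rho^2-\mathbb E[RY]$ changes sign between $r=-1$ and $r=1$. At one of its zeros, (8) holds with $\alpha\sim\sigma^2/Q$. Finally let $\kappa,\varepsilon\to0$. ∎

Since the efficacies depend on the pattern, one might suspect that they could hold any pattern at all. They cannot.

**Proposition 4.** *Let $\xi$ be an unbiased random pattern independent of the stored ones. For every $\alpha>0$, every range $[a,b]$ and every $\kappa>0$, the probability that $\xi$ is held with margin $\kappa$ tends to zero.*

*Proof.* The rank-one term is now absent from (2) and (4). Lemmas 1, 2 and 4 hold with the same proofs, with $R=H-\sigma z$.

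It suffices to find a solution $(\Lambda,K,\sigma)$ with $\Lambda\ge0$, $\mathbb E\Lambda>0$, and $\mathbb E[KY]\le0$ for all admissible $Y$. Indeed, Lemma 4(ii) then gives $\langle\Lambda,\mathcal JY\rangle<\kappa\mathbb E\Lambda$, so that $\ell(\kappa)>0$.

Take $\Lambda=(z'+\tau)_+/\sqrt{\psi_2(\tau)}$, for which $Q=1$ and $u=0$. We have $\mathbb E[\Lambda Y]\ge0$, because $\Lambda$ is independent of $\xi$ and $Y\ge-1$. As $\tau$ goes from $0$ to $\infty$, $\rho^2$ goes continuously from $\frac12$ to $0$.

If $\alpha\le\frac12$, choose $\tau$ with $\rho^2=\alpha$, and take $\sigma=0$ and $K=-\alpha\Lambda$.

If $\alpha>\frac12$, take $\tau=0$, $\sigma^2=\alpha-\frac12$ and $K=-\Lambda/2+\sigma(z+w)$, where

$$w=-z_+\ \text{ if }\xi=1,\qquad w=-\psi(0)+\nu(\Lambda-\mathbb E\Lambda)\ \text{ if }\xi=0 .$$

Choose $\nu$ so that $\mathbb E[w\Lambda]=0$. Then

$$\mathbb Ew^2=\frac14+\frac1{4\pi}+\frac1{\pi(\pi-1)}<\frac12,$$

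which gives (8). Also $\mathbb E[(z+w)Y]\le-\frac12\psi(0)+\frac12\psi(0)=0$. ∎

Finally, the efficacies need not be computed from outside. Suppose that a repeated stimulus sets the network to $\xi$, and that after each presentation the network takes one free step to a state $s$. Each neuron that is active in $\xi$ then compares its own input at the two times:

$$g_j\leftarrow\operatorname{clip}\big(g_j+\eta\,[h_j(\xi)-h_j(s)],\ a',\ b\big). \tag{11}$$

Its synapses facilitate when its input falls, and depress when its input rises.

**Theorem 5.** *Let $\alpha$ be storable in $[a,b]$. There are $a'\in(a,b)$ and $\eta,C'>0$, independent of $N$, such that the following holds w.h.p. From any initial efficacies in $[a',b]$, the total number of errors over all presentations is at most $C'N$. In particular, after at most $C'N$ presentations the efficacies stop changing and $\xi$ is an exact fixed point.*

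*Proof.* We adapt the perceptron argument of Novikoff (1962). By Lemmas 2 and 3, there are $a'>a$ and $\kappa>0$ such that w.h.p. some $y^*\in B'$ satisfies $Jy^*\ge\kappa$.

Put $\lambda_i=g_i$ if $s_i\ne\xi_i$, and $\lambda_i=0$ otherwise. For $\xi_j=1$ we have $h_j(\xi)-h_j(s)=(J\lambda)_j$. So (11) replaces $y$ by the projection $y'$ of $y+2\eta J\lambda$ onto $B'$. Now

$$\langle\lambda,Jy\rangle\le0,\qquad\langle\lambda,Jy^*\rangle\ge\kappa\|\lambda\|_1,\qquad\|\lambda\|^2\le b\|\lambda\|_1 .$$

With $\eta=\kappa/(2bC^2)$ these give

$$\|y'-y^*\|^2\le\|y-y^*\|^2-4\eta\kappa\|\lambda\|_1+4\eta^2C^2b\|\lambda\|_1=\|y-y^*\|^2-2\eta\kappa\|\lambda\|_1 .$$

Each error contributes at least $a'/N$ to $\|\lambda\|_1$, and the initial squared distance is at most $4b^2$. Hence $C'=2b^2/(\eta\kappa a')$ suffices. A presentation without errors leaves the efficacies unchanged. ∎

## 4 Discussion

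The ceiling of $0.138$ is not imposed by the Hebbian weights or by the presynaptic nature of short-term plasticity. Once active neurons may take different efficacies, the same network holds $1.5N$ patterns without error, using at most twofold facilitation. Mejias and Torres argued that depression and facilitation work best together. Theorem 2 proves a strong form of this for error-free storage, since the capacity with both exceeds $1.8$ times the capacity with either one alone.

The kinetics of Tsodyks et al. (1998) cannot realize this gain at a fixed point, because all active neurons have the same spike train there. Rule (11) avoids this obstacle by reading the presynaptic neuron's graded input. Release is known to depend on the presynaptic membrane potential (Alle and Geiger, 2006; Shu et al., 2006), but we do not claim that synapses implement (11). The rule also needs exact presentations of the pattern, and it retains the efficacies between them. Recall from corrupted cues at these loads is a separate problem.

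Our criterion is stricter than the overlap $m\ge0.75$ used by Mejias and Torres. The lower bounds therefore meet their criterion, but the upper bounds concern only retrieval with a sufficiently small error rate. We have also not shown that the storable loads form an interval for every range; Lemma 5 gives a sufficient condition.

Finally, the interval $[1.80,2.13]$ contains the Cover–Gardner value $2$. That bound does not apply to pattern-dependent efficacies. Solving (8) accurately would decide whether Hebbian weights with presynaptic modulation can hold more patterns than any static matrix.
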